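# THE EMPIRICAL RENEWAL MEASURE WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

The renewal measure of a transient random walk on the line is finite on bounded intervals. We ask whether transience alone makes its plug-in estimator consistent, and find that it does not. For every transient step distribution with $E|X|=\infty$, the error on a bounded interval is almost surely the length of the interval (or its lattice analogue) divided by $|\bar X_n|$, up to $o(1+1/|\bar X_n|)$, where $\bar X_n$ is the sample mean. The probability that the error exceeds a fixed tolerance has upper limit at most $1/e$, and this constant is attained. Changing the empirical weights from $1/n$ to $1/(n+1)$ gives strong consistency on bounded intervals for every step distribution. No choice of weights $1/(n+o(1))$ does so.

*AMS subject classifications.* Primary 60K05; secondary 60G50, 62G05, 62G20.

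*Key words and phrases.* Renewal measure, plug-in estimation, universal consistency, transient random walk, infinite mean.

## 1. Introduction

Suppose that the balance of an account changes once a day by a random amount, and that we want to know on how many days, on average, it will lie in a given range. If the changes $X,X_1,X_2,\dots$ are independent with distribution $F$, and $S_0=0$, $S_k=X_1+\dots+X_k$, the answer is given by the *renewal measure*

$$U=\Psi(F)=\sum_{k=0}^\infty F^{\star k},\qquad U(I)=E\,\#\{k\ge 0: S_k\in I\}.$$

The distribution $F$ is *transient* if $U$ is finite on bounded intervals, and *recurrent* otherwise. Transience requires no moments, and a transient walk may change sign infinitely often.

Grübel and Pitts (1993) estimate $U$ by $\hat U_n=\Psi(\hat F_n)$, where $\hat F_n$ is the empirical distribution of $X_1,\dots,X_n$. For steps of both signs they prove consistency of the corresponding renewal function, in a weighted supremum norm, if $F$ has a positive mean and a moment of order greater than two. Related work includes Frees (1986), Harel, O'Cinneide and Schneider (1995) and Politis and Pitts (2000). Frees had objected that $\hat U_n$ can misbehave for two-sided distributions. Grübel and Pitts reply, in their subsection 4.2, that this matters only in small samples, and under their assumptions they are right.

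We ask whether $\hat U_n$ is consistent *whenever there is something finite to estimate*. There is a reason to expect this. The measure $\hat U_n$ is locally finite unless $S_n=0$, and a transient walk visits $0$ only finitely often. So the existence of the target guarantees that the estimator eventually exists.

The answer is nevertheless negative, and the error has a simple form. Informally, a walk driven by $\hat F_n$ imitates the true walk for about $n$ steps. After that it reuses the same observations, and on a large scale it resembles a Brownian motion with drift $\bar X_n=S_n/n$. This late phase adds a uniform density $1/|\bar X_n|$ near the origin. We prove that, for transient $F$ with $E|X|=\infty$, this is asymptotically the only source of error. No regularity of the tails is assumed. We then determine how likely the extra term is to be appreciable, and how much damping removes it.

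Section 2 states the results and Section 3 proves them. Section 4 returns to Frees' estimator and to the literature on the continuity of $\Psi$.

## 2. Main results

An *interval* is always bounded and of positive length, and may or may not contain its endpoints. Let $\mathbb G$ be the smallest closed subgroup of $\mathbb R$ that carries $F$. Unless $F$ is the point mass $\delta_0$, this is $\mathbb R$ or $d\mathbb Z$ for some $d>0$. Let $\lambda$ be Lebesgue measure in the first case, and $d$ times counting measure on $d\mathbb Z$ in the second. We measure errors over all translates of an interval $I$ by

$$\|\nu\|_I=\sup_{x\in\mathbb G}|\nu(x+I)|.$$

We define $\hat U_n$ by the convolution series, whatever the sign of $\bar X_n$.

If $F$ is recurrent or has a finite mean, then $\hat U_n(I)\to U(I)$ almost surely in $[0,\infty]$; see subsection 3.3. The first theorem covers all remaining distributions.

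**THEOREM 2.1.** *Let $F$ be transient with $E|X|=\infty$. Then, almost surely, for every interval $I$,*

$$\hat U_n(I)-U(I)=\frac{\lambda(I)}{|\bar X_n|}+o\Big(1+\frac1{|\bar X_n|}\Big).$$

*The same expansion holds for $\|\hat U_n-U\|_I$.*

Consistency is therefore decided by the sample mean.

**COROLLARY 2.2.** *Let $F$ be transient with $E|X|=\infty$, and let $\lambda(I)>0$.*

(i) *The statements $\hat U_n(I)\to U(I)$, $\|\hat U_n-U\|_I\to0$ and $|\bar X_n|\to\infty$ are equivalent, both for almost sure convergence and for convergence in probability.*

(ii) *They hold almost surely if $S_n\to\infty$ or $S_n\to-\infty$ almost surely, in particular if the renewal function $t\mapsto U((-\infty,t])$ is finite.*

(iii) *They always hold in probability along a set of sample sizes, depending on $F$, of asymptotic density one.*

The exceptional sample sizes in (iii) can really occur. There is, however, a universal bound on the probability of failure.

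**THEOREM 2.3.** (i) *If $F$ is transient with $E|X|=\infty$, then for all intervals $I$ and all $\varepsilon>0$,*

$$\limsup_{n\to\infty}\mathbb P\big(\|\hat U_n-U\|_I>\varepsilon\big)\le 1/e .$$

(ii) *There is such an $F$ for which, for every $M>U([-1,1])$,*

$$\limsup_{n\to\infty}\mathbb P\big(\hat U_n([-1,1])>M\big)=1/e .$$

(iii) *If $F$ is stable with index $1$ and skewness $\beta$, $0<|\beta|<1$, then $F$ is transient and, for every interval $I$, $\|\hat U_n-U\|_I\to0$ in probability, but $\limsup_n\hat U_n(I)=\infty$ almost surely.*

To repair the estimator we make the empirical distribution slightly defective. For $c\ge0$ put

$$\hat U_{n,c}=\Psi\Big(\frac1{n+c}\sum_{i=1}^n\delta_{X_i}\Big).$$

**THEOREM 2.4.** *For a sequence of constants $c_n\ge0$ the following are equivalent:*

(a) *$\hat U_{n,c_n}(I)\to U(I)$ almost surely in $[0,\infty]$, for every $F$ and every interval $I$;*

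(b) *$\hat U_{n,c_n}(I)\to U(I)$ in probability, for every transient $F$ and every interval $I$;*

(c) *$\liminf c_n>0$ and $c_n/n\to0$.*

*If* (c) *holds and $F$ is transient with $E|X|=\infty$, then also $\|\hat U_{n,c_n}-U\|_I\to0$ almost surely.*

## 3. Proofs

Subsection 3.1 collects classical facts, and subsection 3.2 reduces statements about intervals to a single test function. Subsection 3.3 treats the damped estimator. Subsection 3.4 contains the deterministic inequality that allows us to remove the damping. Subsection 3.5 gives the constant $1/e$, subsection 3.6 gives the examples, and subsection 3.7 assembles the proofs.

We write $\nu[g]=\int g\,d\nu$. The letter $C$ denotes absolute constants, which may change from line to line.

### 3.1. Renewal measures and transforms

Let $G$ be a possibly defective distribution and let $J$ be a closed interval of length $l$. Stopping the walk when it first enters $J$ gives

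$$\Psi(G)(J)\le\sup_{0\le u\le l}\Psi(G)([-u,l-u])\le\Psi(G)([-l,l]).\tag{3.1}$$

If $F$ is transient and $E|X|=\infty$, the renewal theorem [Feller and Orey (1961); Feller (1971), Section XI.9; Spitzer (1976), Section 24] states that

$$U(x+I)\to0\quad(|x|\to\infty),\qquad\text{hence}\qquad U([-l,l])=o(l)\quad(l\to\infty).\tag{3.2}$$

By the theorem of Choquet and Deny (1960), a bounded continuous solution of $\phi=\phi\star F$ is invariant under translations by $\mathbb G$. Convolving with continuous functions of compact support gives the form that we need. If a signed measure $\sigma$ on $\mathbb G$ has uniformly bounded variation on unit intervals and satisfies $\sigma=F\star\sigma$, then $\sigma$ is a multiple of $\lambda$.

For $h>0$ let

$$\gamma_h(\theta)=\Big(1-\frac{|\theta|}h\Big)^+,\qquad g_h(x)=\int e^{i\theta x}\gamma_h(\theta)\,d\theta=h\Big(\frac{\sin(hx/2)}{hx/2}\Big)^2 .$$

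By (3.1), $F$ is transient if and only if $U[g_h]<\infty$. Put $\psi(\theta)=1-Ee^{i\theta X}$, and define $\hat\psi_n$ in the same way from $\hat F_n$. Summing a geometric series gives, for $s>0$,

$$\Psi\Big(\frac F{1+s}\Big)[g_h]=(1+s)\int\gamma_h\operatorname{Re}\frac1{s+\psi}\,d\theta.\tag{3.3}$$

The left side increases to $U[g_h]$ as $s\downarrow0$. For transient $F$ the zeros of $\psi$ are countable, and off these zeros we put $w=\operatorname{Re}(1/\psi)$.

**LEMMA 3.1.** *If $F$ is transient, then $\int\gamma_hw\,d\theta\le U[g_h]$. If also $E|X|=\infty$, then $U[g_h]\to0$ as $h\downarrow0$, and $\int\gamma_hw\,d\theta=U[g_h]$ whenever $\psi$ has no zero in $0<|\theta|\le h$.*

PROOF. The inequality follows from (3.3) by Fatou's lemma. Since $g_h(x)\le h\min\{1,4/(hx)^2\}$,

$$U[g_h]\le\int_0^1h\,U\big(\{x:|x|\le2/(h\sqrt t)\}\big)\,dt,$$

which tends to zero by (3.2) and dominated convergence. Finally, the range $|\theta|\le\eta$ contributes at most $2U[g_{2\eta}]$ to the integral in (3.3), for all $s$. On $\eta\le|\theta|\le h$ the integrand converges uniformly as $s\downarrow0$. Now let $\eta\downarrow0$. □

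### 3.2. From one test function to intervals

**LEMMA 3.2.** *Let $F$ be transient. Let $G_n$ be possibly defective distributions on $\mathbb G$ with $\sup_I|G_n(I)-F(I)|\to0$, and put $U_n=\Psi(G_n)$. Suppose that, for one function $g=g_h$ and some numbers $b_n\ge0$,*

$$U_n[g]=U[g]+b_n\lambda[g]+o(1+b_n).$$

*Then $U_n(I)=U(I)+b_n\lambda(I)+o(1+b_n)$, uniformly over the subintervals $I$ of any fixed interval. If $E|X|=\infty$, then also $\|U_n-U\|_I=b_n\lambda(I)+o(1+b_n)$.*

PROOF. It suffices to prove the assertions along a further subsequence of any given subsequence. So assume that $a_n=1/(1+b_n)\to a$.

The numbers $a_nU_n[g]$ are eventually bounded. By (3.1), so are the masses that $a_nU_n$ gives to unit intervals, uniformly in their location. For any $x_n\in\mathbb G$ we may therefore assume that $\nu_n=a_nU_n(x_n+\cdot)$ converges vaguely to a measure $\nu$ on $\mathbb G$ that is uniformly bounded on unit intervals. We have

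$$\nu_n=a_n\delta_{-x_n}+G_n\star\nu_n .$$

For continuous $\phi$ of compact support, the functions $y\mapsto\nu_n[\phi(y+\cdot)]$ are uniformly bounded and equicontinuous. Hence $G_n\star\nu_n\to F\star\nu$ vaguely.

First take $x_n=0$. Then $\nu-aU=F\star(\nu-aU)$, so $\nu-aU$ is a multiple of $\lambda$. Since $g(x)=O(x^{-2})$, we have $\nu_n[g]\to\nu[g]$. This identifies the multiple:

$$\nu=aU+(1-a)\lambda.$$

To deal with endpoints, choose $m_n\to\infty$ so slowly that

$$\sum_{k<m_n}\sup_I|G_n^{\star k}(I)-F^{\star k}(I)|\to0 .$$

Then $\sum_{k<m_n}G_n^{\star k}(I)\to U(I)$ uniformly over subintervals of a fixed interval. Consequently the positive measures $a_n\sum_{k\ge m_n}G_n^{\star k}$ converge vaguely to $(1-a)\lambda$. Vague convergence of positive measures on $\mathbb G$ to a multiple of $\lambda$ is also uniform over such subintervals. This proves the first assertion.

In the second assertion the lower bound follows by taking $x=0$. For the upper bound we must show, for arbitrary $x_n\in\mathbb G$, that

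$$\limsup a_n|U_n(x_n+I)-U(x_n+I)|\le(1-a)\lambda(I).$$

The first assertion covers bounded sequences, so let $|x_n|\to\infty$. Then $U(x_n+I)\to0$. Also $\nu=F\star\nu$, so $\nu=t\lambda$ for some $t\ge0$, and $\nu_n(I)\to t\lambda(I)$. By (3.1) and the first assertion,

$$t\lambda([0,l])\le aU([-l,l])+(1-a)\sup_u\lambda([-u,l-u]).$$

Dividing by $l$ and using (3.2) gives $t\le1-a$. □

### 3.3. Damping

The next bound is a special case of results of Chow and Lai (1975). We include a proof because the form of the constant matters.

**LEMMA 3.3.** *Let $T_n$ be the partial sums of independent copies of a complex variable $Z$ with $EZ=0$ and $E|Z|^2=\sigma^2<\infty$. Let $N$ be the last $n$ with $|T_n|>n\varepsilon$, or $0$ if there is none. Then $EN\le C\sigma^2/\varepsilon^2$.*

PROOF. We may take $Z$ real and $\varepsilon=1$. With $m$ running through $2,4,8,\dots$,

$$EN\le\sum_m m\,\mathbb P\Big(\max_{k\le m}|T_k|>m/2\Big).$$

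The terms with $m\le4\sigma^2$ contribute at most $8\sigma^2$. In the other terms replace $Z$ by $Z1_{\{|Z|\le m\}}$. The truncated sums have means at most $\sigma^2<m/4$ in modulus. The fourth moment maximal inequality bounds the $m$th term by

$$m^2\mathbb P(|Z|>m)+Cm^{-2}EZ^41_{\{|Z|\le m\}}+C\sigma^4/m .$$

Each of these three expressions sums to at most $C\sigma^2$ over the remaining $m$. □

The variance of $e^{i\theta X}$ is at most $2\operatorname{Re}\psi(\theta)$. So the function $w$, which transience makes locally integrable, also controls the *relative* error of $\hat\psi_n$. This is the basis of the next proof.

**PROPOSITION 3.4.** *If $F$ is transient and $c,h>0$, then $\hat U_{n,c}[g_h]\to U[g_h]$ almost surely. If $F$ has a finite nonzero mean, this also holds with $c=0$ for small $h$.*

PROOF. Termwise convergence of the series shows that the lower limit is at least $U[g_h]$.

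Fix $0<\eta<1$, and let $N(\theta)$ be the last $n$ with $|\hat\psi_n(\theta)-\psi(\theta)|>\eta|\psi(\theta)|$. Lemma 3.3 gives $EN(\theta)\le C\eta^{-2}w(\theta)$. By Lemma 3.1, $\int\gamma_hN\,d\theta<\infty$ almost surely.

Let $s>0$. If $n>N(\theta)$, then $|s+\hat\psi_n|\ge(1-\eta)|s+\psi|$, because $|\psi|\le|s+\psi|$. Therefore

$$\operatorname{Re}\frac1{s+\hat\psi_n}\le\frac{1_{\{N\ge n\}}}s+\frac1{(1-\eta)^2}\Big(\operatorname{Re}\frac1{s+\psi}+\Big|\frac{\operatorname{Re}\hat\psi_n}{|\psi|^2}-w\Big|\Big).\tag{3.4}$$

Take $s=c/n$ and integrate against $\gamma_h$. The first term contributes at most $c^{-1}\int\gamma_hN1_{\{N\ge n\}}\,d\theta$, which tends to zero. By (3.3), $\int\gamma_h\operatorname{Re}(s+\psi)^{-1}d\theta\le U[g_h]$.

Almost surely the nonnegative functions $\gamma_h\operatorname{Re}\hat\psi_n/|\psi|^2$ converge pointwise to $\gamma_hw$. Their integrals are averages of independent identically distributed variables with finite mean $\int\gamma_hw\,d\theta$. By the strong law and Scheffé's lemma the functions converge in $L^1$, so the last term in (3.4) contributes $o(1)$. Apply (3.3) to $\hat F_n$ and let $\eta\downarrow0$ to obtain the first assertion.

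If the mean is finite and nonzero, choose $h$ with $|\psi(\theta)|\ge|\theta EX|/2$ on $[-h,h]$. We have

$$|\hat\psi_n(\theta)-\psi(\theta)|\le|\theta|\int|(\hat F_n-F)((-\infty,x])|\,dx,$$

and the integral tends to zero almost surely. So $N$ is almost surely bounded on $[-h,h]$. For large $n$ the first term in (3.4) is then absent, and we may let $s\downarrow0$ before letting $n\to\infty$. □

With Lemma 3.2 and $b_n=0$, this proves strong consistency of $\hat U_n(I)$ when the mean is finite and nonzero.

If $F$ is recurrent, which includes the case $EX=0$, then $U(I)=\infty$ for every interval that meets $\mathbb G$ [Chung and Fuchs (1951)]. Termwise convergence gives $\hat U_{n,c_n}(I)\to\infty$ almost surely whenever $c_n/n\to0$. On the other intervals all these measures vanish.

### 3.4. Small values of the empirical transform

This subsection is deterministic. For $x\in\mathbb R^n$ put

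$$S=\sum_jx_j,\qquad W(\theta)=\sum_j(1-e^{i\theta x_j}),\qquad f=\operatorname{Re}\frac1{1+W},\qquad \kappa=\int_{|\theta|\le2n^{-1/4}}f(\theta)\,d\theta .$$

The function $W$ is small when every $\theta x_j$ is close to zero. It can also be small because some of the $\theta x_j$ are close to nonzero multiples of $2\pi$. We bound the effect of this second possibility in terms of the damped integral $\kappa$. The proof uses the growth of level sets under addition, an idea familiar from Halász (1977).

**PROPOSITION 3.5.** *Suppose that $S\ne0$ and that $\operatorname{Re}W(\theta)\ge n\theta^2$ for $|\theta|\le h$. Let*

$$\Theta=\{\theta:|\theta|\le h,\ |W(\theta)|\le1/6,\ \max_j|\theta x_j|>\pi\}.$$

*Then*

$$\int_\Theta\frac{d\theta}{|W(\theta)|}\le C\Big(\kappa+\sqrt{\kappa/|S|}+n^{-3/2}\Big).$$

PROOF. *Step 1: lifting.* For $z=(\theta,k)\in\mathbb R\times\mathbb R^n$ define

$$y(z)=\theta x-2\pi k,\qquad q(z)=\big(|y(z)|^2+n\theta^2\big)^{1/2},\qquad L(z)=\sum_jy_j(z).$$

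Here $|\cdot|$ is the usual norm on $\mathbb R^n$, so $q$ is a Euclidean norm and $L$ is linear. Extend $W$ and $f$ by $W(z)=\sum_j(1-e^{iy_j(z)})$. Then

$$|W(z)+iL(z)|\le q(z)^2/2.\tag{3.5}$$

On the group $H=\mathbb R\times\mathbb Z^n$ we have $W(z)=W(\theta)$. Let $\operatorname{vol}(A)$ be the measure of $A\cap H$ under the product of Lebesgue and counting measure. Consider the symmetric convex bodies

$$K_\tau=\{z:q(z)\le\tau,\ |L(z)|\le\tau^2\},\qquad\tau=1,\tfrac12,\tfrac14,\dots.$$

On $K_1$ we have $|\theta|\le n^{-1/2}$ and $|W|\le3/2$, hence $f\ge4/25$. The projection $z\mapsto\theta$ is injective on $K_1\cap H$, since distinct points of $H$ with the same $\theta$ have $q$-distance at least $2\pi$. Thus

$$\operatorname{vol}(K_1)\le C\kappa.\tag{3.6}$$

For $\theta\in\Theta$ choose $k\in\mathbb Z^n$ so that all $|y_j|\le\pi$. Necessarily $k\ne0$. Since $1-\cos v\ge2v^2/\pi^2$ on $[-\pi,\pi]$, the hypothesis gives $q^2\le6\operatorname{Re}W$, and (3.5) then gives $|L|\le4|W|$. So $(\theta,k)\in K_\tau$ for the $\tau$ with $\tau^2/4<6|W(\theta)|\le\tau^2$.

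Let $r(\tau)$ be the dimension of the linear span of the $k$-components of the points of $K_\tau\cap H$. We have shown that

$$\int_\Theta\frac{d\theta}{|W|}\le24\sum_{\tau:\,r(\tau)\ge1}\tau^{-2}\operatorname{vol}(K_\tau).\tag{3.7}$$

*Step 2: the terms with $r(\tau)\ge2$.* In this step distances refer to the norm with unit ball $K_\tau$. Take $z_1,z_2\in K_\tau\cap H$ with linearly independent $k$-components. Let $E_3$ be the three-dimensional space spanned by $(1,0)$, $z_1$ and $z_2$. Rounding the coefficients of $z_1$ and $z_2$ shows that every point of $E_3$ is within distance $1$ of $H$.

Let $\tau\le1/4$. Choose a maximal subset of $(2\tau)^{-1}K_\tau\cap E_3$ with mutual distances greater than $4$. Balls of radius $4$ about its points cover this body, so there are at least $(8\tau)^{-3}$ points. Move each of them into $H$ by a distance at most $1$. The translates of $K_\tau$ by the new points are disjoint, and they lie in

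$$\big((2\tau)^{-1}+2\big)K_\tau\subset\tau^{-1}K_\tau\subset K_1.$$

Hence $\operatorname{vol}(K_\tau)\le(8\tau)^3\operatorname{vol}(K_1)$. This is trivially true for $\tau>1/4$ as well. By (3.6), these terms contribute at most $C\kappa$ to (3.7).

*Step 3: the terms with $r(\tau)=1$.* Suppose that there are such terms, and call their sum $\Sigma$. The bodies are nested, so there is one primitive vector $k\in\mathbb Z^n$ such that all the sets $K_\tau\cap H$ concerned lie in the plane

$$E_2=\{(\theta,uk):\theta,u\in\mathbb R\}.$$

We use the coordinates $(\theta,u)$ and the area $d\theta\,du$ on this plane. Note that $H\cap E_2=\{u\in\mathbb Z\}$.

By convexity and symmetry, $K_\tau$ contains a point $z_\tau=(\theta_\tau,1)$. The map $(z,t)\mapsto z+tz_\tau$ is a measure preserving bijection from $(H\cap E_2)\times[0,1)$ onto $E_2$. Hence $\operatorname{vol}(K_\tau)\le\operatorname{area}(2K_\tau\cap E_2)$.

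Let $D_R=\{q\le R\}\cap E_2$, let $\rho$ be the area of $D_1$, and let $\alpha>0$ be the maximum of $|L|$ on $D_1$. The set $K_\tau\cap E_2$ is a disc cut by a central strip. Its area is therefore $\rho\tau^2\min\{1,\tau/\alpha\}$, up to absolute factors. Summation gives

$$\Sigma\le C\operatorname{area}(K_1\cap E_2)\,\big(1+\log^+(1/\alpha)\big).\tag{3.8}$$

We next compare integrals over $E_2$ with $\kappa$. Let $z'\in K_1$. The identity $1-ab=(1-a)+(1-b)-(1-a)(1-b)$ and the Cauchy–Schwarz inequality give, for every $z$,

$$|W(z+z')-W(z)|\le\tfrac32+\big(2\operatorname{Re}W(z)\big)^{1/2}\le2\big(1+\operatorname{Re}W(z)\big).$$

The same applies to $-z'$. So translation by $z'$ changes $1+\operatorname{Re}W$ and $|1+W|$ by a factor at most $3$, and changes $f$ by a factor at most $27$. In particular $f(\theta,u)\le27f(\theta-u\theta_\tau)$ for $0\le u\le1$. Since $|\theta_\tau|\le n^{-1/2}$,

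$$\int_0^1\int_{|\theta|\le n^{-1/4}}f(\theta,u)\,d\theta\,du\le27\kappa .$$

The function $f$ has period $1$ in $u$, and $q(0,1)=2\pi|k|$. If $R\le\min\{|k|,n^{1/4}\}$, then $D_R$ lies in $|\theta|\le n^{-1/4}$ and is disjoint from its translates by nonzero periods. Therefore

$$\iint_{D_R}f\le27\kappa\qquad\text{for }1\le R\le\min\{|k|,n^{1/4}\}.\tag{3.9}$$

Taking $R=1$ gives $\operatorname{area}(K_1\cap E_2)\le C\kappa$. By (3.8), this finishes the proof if $\alpha\ge1$.

*Step 4: the logarithm.* Let $\alpha<1$. Then $K_1\cap E_2=D_1$, so $\rho\le C\kappa$, and it remains to bound $\rho\log(1/\alpha)$. For fixed $\theta$, the section of $D_1$ has length at most $1/(\pi|k|)$.

If $\sum_jk_j=0$, then $L=\theta S$ on $E_2$. So $|\theta|\le\alpha/|S|$ on $D_1$, which gives $\rho\le\alpha/|S|$. Hence

$$\rho\log(1/\alpha)\le\rho/\sqrt\alpha\le\sqrt{\rho/|S|}\le C\sqrt{\kappa/|S|}.$$

If $\sum_jk_j\ne0$, then $|L(0,1)|\ge2\pi$. So $|k|\ge1/\alpha$, and $\rho\le\alpha n^{-1/2}$. For $\alpha\le n^{-2}$ this gives $\rho\log(1/\alpha)\le\sqrt\alpha\,n^{-1/2}\le n^{-3/2}$.

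In the remaining case $\sum_jk_j\ne0$ and $n^{-2}<\alpha<1$. Then $R=\alpha^{-1/8}$ is admissible in (3.9), and $|L|\le1$ on $D_R$. We claim that each annulus $D_{2a}\setminus D_a$ with $1\le a\le R/2$ contributes at least $\rho/C$ to (3.9).

Fix $z\in E_2$ with $q(z)=1$, and put $y=y(z)$ and $A=\sum_j\min\{1,a^2y_j^2\}$. Using $|1-e^{iv}+iv|\le2|v|\min\{1,|v|\}$ and $|y|\le1$, we obtain for $a\le t\le2a$

$$|W(tz)|\le1+8a\sum_j|y_j|\min\{1,a|y_j|\}\le1+8a\sqrt A .$$

Thus $|1+W(tz)|^2\le Ca^2(1+A)$. On the other hand, $\int_1^2(1-\cos tv)\,dt\ge\min\{1,v^2\}/C$ for all $v$, so

$$\int_a^{2a}\big(1+\operatorname{Re}W(tz)\big)\,dt\ge a(1+A)/C .$$

It follows that $\int_a^{2a}f(tz)\,t\,dt\ge1/C$. Polar coordinates for the norm $q$ now prove the claim.

By (3.9), $\rho\lfloor\log_2R\rfloor\le C\kappa$. Together with $\rho\le C\kappa$, this gives $\rho\log(1/\alpha)\le C\kappa$. □

### 3.5. Small values of the sample mean

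The first half of the next proof is a chain argument in the manner of Erdős (1945). The same constant bounds the probability of any nonzero value of a linear form in rare Bernoulli variables, up to $o(1)$; see Fox, Kwan and Sauermann (2021), Theorem 1.8. In our setting the renewal theorem takes over the role of the restriction to nonzero values.

**PROPOSITION 3.6.** *If $F$ is transient and $E|X|=\infty$, then $\limsup_n\mathbb P(|\bar X_n|\le M)\le1/e$ for every $M>0$.*

PROOF. Let $\Omega_n=\{|S_n|\le Mn\}$, and let $N^\pm$ be the number of $i\le n$ with $\pm X_i>3Mn$.

Condition on the indices and values of the observations in $(Mn,3Mn]$, and let $m$ be the number of the other observations. Then $N^+$ is binomial with parameters $m$ and

$$p=\mathbb P\big(X>3Mn\mid X\notin(Mn,3Mn]\big)\to0.$$

If $p>0$, the sum of these $m$ observations can be represented as $T(N^+)$, where

$$T(j)=Y_1+\dots+Y_j+Z_{j+1}+\dots+Z_m,\qquad Y_i>3Mn,\quad Z_i\le Mn,$$

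and the $Y_i$ and $Z_i$ are independent of $N^+$. Since $T(j+1)-T(j)>2Mn$, at most one value of $j$ leads to $\Omega_n$.

The binomial law is within total variation distance $p$ of a Poisson law [Barbour and Hall (1984)], and a Poisson law gives mass at most $1/e$ to each $j\ge1$. Using symmetry for $N^-$, we obtain

$$\mathbb P(\Omega_n,\ N^\pm\ge1)\le1/e+o(1).$$

Suppose that the proposition is false. Then for some $\eta>0$ and infinitely many $n$,

$$\mathbb P(\Omega_n,\ N^+=0)\ge\eta\qquad\text{and}\qquad\mathbb P(\Omega_n,\ N^-=0)\ge\eta.\tag{3.10}$$

Consider only these $n$. They satisfy $n\mathbb P(|X|>3Mn)\le2\log(1/\eta)$. Let $X'$ have the law of $X$ given $|X|\le3Mn$. Denote its variance by $\sigma_n^2$, and the partial sums of independent copies by $S'_k$.

With probability tending to one, at least $n/2$ observations have modulus at most $3Mn$. Condition on the others and apply the Berry–Esseen theorem. If $\sigma_n>0$, this gives

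$$\eta\le\mathbb P(\Omega_n)\le CM\sqrt n/\sigma_n+o(1).$$

Hence $\sigma_n^2=O(n)$.

The law of $X$ given $X\le3Mn$ is stochastically smaller than that of $X'$. So (3.10) gives $\mathbb P(S_n'\ge-Mn)\ge\eta$, and likewise $\mathbb P(S'_n\le Mn)\ge\eta$. By Chebyshev's inequality, $EX'=O(1)$. A second application yields a constant $M'$ with $\mathbb P(|S_k'|\le M'n)\ge1/2$ for all $k\le n$. Consequently

$$U([-M'n,M'n])\ge\frac n2\,\mathbb P(|X|\le3Mn)^n .$$

The last factor stays bounded away from zero, which contradicts (3.2). □

### 3.6. Two examples

In the first example the drift is positive on every scale. At certain sample sizes, however, a single negative observation cancels the sum of all the others almost exactly.

Both examples use the following criterion. Since

$$\operatorname{Re}\frac1{s+\psi}\le\frac s{s^2+(\operatorname{Im}\psi)^2}+\frac{\operatorname{Re}\psi}{(\operatorname{Im}\psi)^2},$$

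formula (3.3) shows that $F$ is transient if, near the origin, $|\operatorname{Im}\psi(\theta)/\theta|$ is bounded away from zero and $\operatorname{Re}\psi/(\operatorname{Im}\psi)^2$ is integrable.

**PROPOSITION 3.7.** *Let $c_n\ge0$ and $\liminf c_n=0$. There are a transient $F$ with $E|X|=\infty$ and integers $n_j\to\infty$ such that*

$$\liminf_{j\to\infty}\mathbb P\big(\hat U_{n_j,c_{n_j}}([-1,1])\ge j/C\big)\ge1/e.$$

PROOF. For $j\ge1$ put

$$A_j=(j+2)2^j,\qquad B_j=j2^j,\qquad d_j=\tfrac12+\sum_{i<j}(A_i-B_i)+A_j .$$

Then $B_j/d_j\to1$. We choose positive numbers $u_j$ and integers $n_j$ in the order $u_1,n_1,u_2,n_2,\dots$, and write

$$v_j=n_jd_j,\qquad p_j=A_j/u_j,\qquad r_j=B_j/v_j,\qquad\theta_j=1/(u_j\sqrt{j+1}),$$

$$m_j=\tfrac12+\sum_{i<j}(2p_iu_i^2+r_iv_i^2)+2p_ju_j^2 .$$

Start with $n_0=\theta_0=1$. At stage $j$, take $u_j$ so large that $p_j\le2^{-j-2}\theta_{j-1}/n_{j-1}$. This forces $\theta_j<\theta_{j-1}$. Then take $n_j>n_{j-1}$ such that

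$$r_j\le2^{-j-2}\theta_j/n_{j-1},\qquad n_j\ge j^3m_j,\qquad c_{n_j}\le(jd_j)^{-2}.$$

Let $\operatorname{Exp}(u)$ be the exponential law with mean $u$, and set

$$F=p_0\delta_0+\tfrac12\delta_1+\sum_{j\ge1}\big(p_j\operatorname{Exp}(u_j)+r_j\delta_{-v_j}\big),$$

where $p_0\ge0$ is the remaining mass. Clearly $E|X|=\infty$.

*Transience.* For $0<|\theta|\le1$,

$$\mu(\theta):=-\frac{\operatorname{Im}\psi(\theta)}\theta=\frac{\sin\theta}{2\theta}+\sum_j\Big(\frac{A_j}{1+u_j^2\theta^2}-r_j\frac{\sin v_j\theta}\theta\Big).$$

The $j$th summand is at least $A_j(j+1)/(j+2)-B_j=2^j$ if $|\theta|\le\theta_j$, and at least $-r_j/\theta_j\ge-2^{-j-2}$ otherwise. The first term exceeds $5/12$. Hence $\mu(\theta)\ge2^j/6$ for $0<|\theta|\le\theta_j$ and all $j\ge0$. Further,

$$\operatorname{Re}\psi(\theta)=\frac{1-\cos\theta}2+\sum_j\Big(\frac{p_ju_j^2\theta^2}{1+u_j^2\theta^2}+r_j(1-\cos v_j\theta)\Big).$$

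Divide by $\theta^2\mu(\theta)^2$ and integrate over $[-1,1]$. The first term has a finite integral. Splitting at $|\theta|=\theta_{j-1}$ bounds the integral of the term with $p_j$ by $C(4^{-j}A_j+p_j/\theta_{j-1})$. Splitting at $|\theta|=\theta_j$ bounds that of the term with $r_j$ by $C(4^{-j}B_j+r_j/\theta_j)$. These bounds are summable, so $F$ is transient.

*The sample of size $n=n_j$.* Let $Y_i=X_i$ if $X_i$ is drawn from a component listed before $\delta_{-v_j}$, and let $Y_i=0$ otherwise. Then $EY_i=d_j$ and $EY_i^2=m_j$. By the inequalities of Chebyshev and Markov, with probability tending to one,

$$\Big|\sum_{i\le n}Y_i-nd_j\Big|\le n/j,\qquad\sum_{i\le n}Y_i^2\le n^2 .$$

A component listed after $\delta_{-v_j}$ appears in the sample with probability at most $n_j\sum_{i>j}(p_i+r_i)\le2^{-j}$. Since $nr_j=B_j/d_j\to1$, the value $-v_j$ appears exactly once with probability tending to $1/e$. So, on an event whose probability tends to $1/e$,

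$$|S_n|\le n/j,\qquad\sum_{i\le n}X_i^2\le2n^2d_j^2 .$$

Put $c=(jd_j)^{-2}$. On this event, for $|\theta|\le jc/n$,

$$|n\hat\psi_n(\theta)|\le|\theta|n/j+\theta^2n^2d_j^2\le2c,$$

and hence $\operatorname{Re}(c+n\hat\psi_n)^{-1}\ge1/(9c)$. Also $\gamma_1\ge1/2$ on this range. By (3.3),

$$\hat U_{n,c_n}[g_1]\ge\hat U_{n,c}[g_1]\ge j/9.$$

By (3.1), the left side is at most $C\hat U_{n,c_n}([-1,1])$. □

**PROPOSITION 3.8.** *Let $F$ be stable with index $1$ and skewness $\beta$, $0<|\beta|<1$. Then $F$ is transient, $|\bar X_n|\to\infty$ in probability, and $\liminf|\bar X_n|=0$ almost surely.*

PROOF. By reflection and scaling we may assume that $0<\beta<1$ and

$$Ee^{i\theta X}=\exp\{i\theta t_0-|\theta|-i(2\beta/\pi)\theta\log|\theta|\}$$

for some $t_0$. As $\theta\to0$ we have $\operatorname{Re}\psi\sim|\theta|$ and $|\operatorname{Im}\psi|\sim(2\beta/\pi)|\theta\log|\theta||$, so $F$ is transient. The variable $\bar X_n$ has the law of $X+(2\beta/\pi)\log n$, which proves the second assertion.

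The tails satisfy $x\mathbb P(\pm X>x)\to(1\pm\beta)/\pi$. Hence $\sum n^{-1}\mathbb P(S_n<0)=\infty$, and Spitzer's criterion [Feller (1971), Section XII.7] gives $\inf S_n=-\infty$ almost surely.

Let $\tau$ be the first passage time above a large level $x$. Put $k=\lfloor x/\log x\rfloor$ and $m=\lceil\pi k/\beta\rceil$. As $x\to\infty$, we have $S_m/x\to2$ in probability. The weak law with truncated means gives $\sum_{i\le k}X_i^+/x\to(1+\beta)/\pi<1$ in probability. Hence $\mathbb P(k<\tau\le m)\to1$. For fixed $\varepsilon>0$,

$$\mathbb P\Big(\max_{i\le m}X_i\le\varepsilon k\Big)\to\exp\Big\{-\frac{1+\beta}{\beta\varepsilon}\Big\}>0 .$$

So $\mathbb P(0<S_\tau-x\le\varepsilon\tau)$ is bounded away from zero for large $x$.

Apply this after the first time that the walk falls below $-l$, and let $l\to\infty$. It follows that, with positive probability, $0<S_n\le\varepsilon n$ infinitely often. Kolmogorov's zero–one law gives $\liminf|\bar X_n|\le\varepsilon$ almost surely. □

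### 3.7. Proofs of theorems

PROOF OF THEOREM 2.1. Choose $M$ with $EX^21_{\{|X|\le M\}}>\pi^2/2$, and a positive rational $h\le\pi/M$. Write $g=g_h$ and $\gamma=\gamma_h$. Then $\operatorname{Re}\psi(\theta)\ge\theta^2$ on $[-h,h]$. In the lattice case this forces $h<2\pi/d$. Fourier inversion, or Poisson summation in the lattice case, gives $\lambda[g]=2\pi$.

We use the notation of subsection 3.4 with $x=(X_1,\dots,X_n)$, so that $W=n\hat\psi_n$ and $S=S_n$. Put $V=|x|$ and $b_n=n/|S|$. Almost surely, for all large $n$, the hypotheses of Proposition 3.5 hold and $V^2\ge n$. Fix a sample sequence with this property that also satisfies the Glivenko–Cantelli theorem, and Proposition 3.4 for all positive rational parameters. By Lemma 3.2 it suffices to prove

$$\hat U_n[g]=U[g]+2\pi b_n+o(1+b_n).\tag{3.11}$$

For each rational $\eta>0$, (3.3) gives $n\kappa\le2\hat U_{n,1}[g_\eta]$ for large $n$. Proposition 3.4 and Lemma 3.1 therefore imply

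$$n\kappa\to0.\tag{3.12}$$

For fixed large $n$, let $c\downarrow0$ in

$$\hat U_{n,c}[g]=(n+c)\int\gamma\,\frac{\operatorname{Re}W}{|c+W|^2}\,d\theta+(n+c)\int\gamma\,\frac c{|c+W|^2}\,d\theta .$$

The first integral converges monotonically. In the second substitute $\theta=cu$. Since $|W(\theta)/\theta|$ is bounded away from zero on $0<|\theta|\le h$, dominated convergence gives the limit $\int(1+S^2u^2)^{-1}du=\pi/|S|$. We obtain the classical formula

$$\hat U_n[g]=\pi b_n+n\int\gamma\operatorname{Re}\frac1W\,d\theta.\tag{3.13}$$

Fix a rational $\varepsilon\in(0,1/2)$. Divide $[-h,h]$ into

$$\Theta_1=\{|\theta|\le\varepsilon/V\},\qquad\Theta_2=\{|\theta|>\varepsilon/V,\ |W|\ge\varepsilon^2/6\}$$

and the remainder $\Theta_3$. Let $J_1,J_2,J_3$ be the corresponding parts of the last term in (3.13).

If $|\theta|>\varepsilon/V$ and $\max_j|\theta X_j|\le\pi$, then $\operatorname{Re}W\ge2\theta^2V^2/\pi^2>\varepsilon^2/6$. Hence $\Theta_3\subset\Theta$. Proposition 3.5 and (3.12) give

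$$0\le J_3\le C\big(n\kappa+\sqrt{n\kappa\,b_n}+n^{-1/2}\big)=o(1+b_n).$$

On $\Theta_2$, with $c=\varepsilon^3$, we have $|c+W|\le(1+6\varepsilon)|W|$. Therefore $\operatorname{Re}(1/W)\le(1+6\varepsilon)^2\operatorname{Re}(c+W)^{-1}$, and Proposition 3.4 gives

$$\limsup J_2\le(1+6\varepsilon)^2U[g].$$

In the other direction, Fatou's lemma and Lemma 3.1 give

$$\liminf(J_2+J_3)\ge\int\gamma w\,d\theta=U[g].$$

On $\Theta_1$ we compare $W$ with $W_0=-i\theta S+\theta^2V^2/2$. We have

$$|W-W_0|\le|\theta V|^3/6\le(\varepsilon/3)\operatorname{Re}W_0,$$

so $\operatorname{Re}(1/W)=(1+O(\varepsilon))\operatorname{Re}(1/W_0)$, with an absolute implied constant. Moreover,

$$\int_{\Theta_1}\operatorname{Re}\frac1{W_0}\,d\theta=\int_{|t|\le\varepsilon V/2}\frac{dt}{S^2+t^2}.$$

This differs from $\pi/|S|$ by at most $4/(\varepsilon T)$, where $T=\max\{|S|,V\}$. Since $|W|\le3/2$ for $|\theta|\le1/T$, we have $1/T\le C\kappa$, and so $n/T\to0$ by (3.12). As $\gamma\to1$ uniformly on $\Theta_1$,

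$$J_1=(1+O(\varepsilon))\pi b_n+o(1+b_n).$$

Insert these estimates in (3.13) and let $\varepsilon\downarrow0$. This proves (3.11). □

PROOF OF COROLLARY 2.2. Part (i) follows directly from Theorem 2.1.

For (ii) we use the theorem of Kesten (1970). If $E|X|=\infty$, then almost surely $\bar X_n\to\infty$, or $\bar X_n\to-\infty$, or $\bar X_n$ has both $\infty$ and $-\infty$ as limit points. The hypothesis excludes the last case.

For (iii), (3.2) gives, for every $M$,

$$\frac1N\sum_{n\le N}\mathbb P(|\bar X_n|\le M)\le\frac{U([-MN,MN])}N\to0 .$$

So $E\min\{1,1/|\bar X_n|\}$ tends to zero in the Cesàro sense, and hence along a set of density one. □

PROOF OF THEOREM 2.3. Choose $M$ with $\lambda(I)/M<\varepsilon$. By Theorem 2.1, the probability in (i) is at most $\mathbb P(|\bar X_n|\le M)+o(1)$, and Proposition 3.6 applies. In (ii) the lower bound is Proposition 3.7 with $c_n=0$, and the upper bound follows from (i). Part (iii) follows from Proposition 3.8 and Theorem 2.1. □

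PROOF OF THEOREM 2.4. Assume (c). The recurrent case was treated in subsection 3.3, so let $F$ be transient. Termwise convergence gives $\liminf\hat U_{n,c_n}[g_1]\ge U[g_1]$. For some $c>0$ we eventually have $\hat U_{n,c_n}\le\hat U_{n,c}$, and Proposition 3.4 gives the matching upper bound. Lemma 3.2 with $b_n=0$ now yields (a) and the final assertion.

Clearly (a) implies (b). Assume (b). For $F=\delta_1$ and $I=[1/2,3/2]$ the estimator equals $n/(n+c_n)$ and $U(I)=1$, so $c_n/n\to0$. Proposition 3.7 excludes $\liminf c_n=0$. □

## 4. Comments

### 4.1. Other estimators

Frees (1986) replaces each convolution power by a $U$-statistic. If all powers up to the $n$th are kept, his estimator of $U(I)$ is

$$E\Big[\sum_{k=0}^n1_I(S_k)\,\Big|\,\mathscr E_n\Big],$$

where $\mathscr E_n$ is the $\sigma$-field of events invariant under permutations of the first $n$ observations. For transient $F$ the sum increases to an integrable variable. The reversed martingale theorem and the Hewitt–Savage law then give strong consistency; martingale arguments are also the basis of Frees' own proofs.

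Sampling from the data without replacement is thus consistent for every transient $F$, whereas sampling with replacement is not. Outside the assumptions of Grübel and Pitts, Frees' concern about two-sided distributions persists in large samples. The estimator $\hat U_{n,1}$ avoids the problem and remains a renewal measure, of a defective distribution. It corresponds to adding one observation that stops the walk when it is drawn.

### 4.2. Continuity of the functional

For walks on countable groups, $1/U(\{0\})$ is the escape probability. Its continuity in the step distribution has been studied by Erschler (2011) and Silva (2025, 2026). Silva (2025), Theorem 1.4, proves continuity under pointwise convergence when the semigroup generated by the limit law contains a finitely generated subgroup of at least cubic growth. Continuity can fail on $\mathbb Z$, since recurrent laws can converge to a transient one.

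Such examples use specially chosen approximations and do not decide what happens along empirical distributions. The second alternative, failure along the empirical sequence itself, is what Theorem 2.3 establishes on the line. Theorem 2.1, which includes walks on $\mathbb Z$, identifies the size of the discontinuity along that sequence.

### 4.3. Scope

Our results concern bounded intervals and their translates, since for an oscillating walk every half-line has infinite renewal measure. We have not obtained rates of convergence. Nor does Theorem 2.1 show that subtracting $\lambda(I)/|\bar X_n|$ restores consistency, because its remainder may be large when $\bar X_n$ is close to zero.

### 4.4. Summary

Transience controls the empirical renewal measure as long as the resampled walk is stopped after a number of steps of order $n$. If $E|X|=\infty$, the rest of the walk contributes $\lambda/|\bar X_n|$ to leading order. This term can be large with asymptotic probability $1/e$ along a sequence of sample sizes, but not with any larger probability. A defect of order $1/n$ in the empirical distribution is the smallest that removes it for every $F$.
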